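\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\HL}{\mathrm{HL}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\bm x}
\newcommand{\bd}{\bm d}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bk}{\bm k}
\newcommand{\bb}{\bm\beta}
\newcommand{\bth}{\bm\theta}
\newcommand{\bt}{\bm\tau}
\newcommand{\bo}{\bm\omega}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Hosmer--Lemeshow test and its Farrington correction for binary data grouped by fitted risk: second-order power and the sign of the gain}
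\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hosmer--Lemeshow test and its Farrington correction have the same limiting power when the number of groups is fixed, so the choice between them is a second-order question. Ebrahim, Khattab and El-Kotory answered it in a continuous model for the group residuals and checked the answer for binary data by simulation. We prove the expansion for the statistics as they are computed, with binary responses, estimated coefficients and groups cut at sample quantiles of the fitted risk. The difference in power is an explicit term of order $n^{-1/2}$ with remainder $O(n^{-1})$, and this order of the remainder cannot be improved. Under one further smoothness condition we find the next term, which leaves a remainder $O(n^{-3/2})$, and the second-order power function of each test. Both sizes then reach their limit at the rate $n^{-1}$. The leading term is a spectrally weighted form of the alignment functional proposed earlier. The unweighted functional has the correct sign for every departure if and only if the correction weights, projected on the space of the residuals, form an eigenvector of the residual covariance; a design with one covariate already violates this condition.
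\end{abstract}

\section{Introduction}\label{sec:intro}

Logistic regression models are commonly checked by ranking the records on their fitted risks and comparing observed with expected events in $G$ groups (Hosmer and Lemeshow 1980). Ebrahim, Khattab and El-Kotory (2026), cited below as EKE, subtract from the resulting statistic $\HL$ a grouped form $C$ of the correction of Farrington (1996). For fixed $G$ the new statistic $\EF=\HL-C$ has the same limit as $\HL$. Their Theorem~2 gives the difference in power at order $n^{-1/2}$, and their Corollary~1 turns it into a rule: $\EF$ is the better test exactly when an alignment functional $A$ is negative.

That theorem assumes a smooth conditional density for $\HL$ given $C$. Its explicit form also assumes Gaussian group residuals whose covariance is a projection. EKE say that for binary data the result is an approximation, and they list the lack of error bounds among the limitations of their work.

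There are two obstacles to a proof. The event counts are integers, and one event changes a standardized residual by $n^{-1/2}$, the order of the effect under study. In addition, the groups depend on the responses. Estimating the coefficients typically moves about $n^{1/2}$ records across the boundaries, which perturbs the residuals by about $n^{-1/4}$, far more than the correction does.

This paper overcomes both obstacles and makes four contributions.
\begin{enumerate}
\item \emph{Second-order power for binary data.} Under conditions on the covariates and the departure alone, the gain of $\EF$ over $\HL$ is $-n^{-1/2}a_q+O(n^{-1})$, where $a_q$ is explicit (Theorem~\ref{thm:second}). The same holds after size adjustment (Corollary~\ref{cor:adjusted}).
\item \emph{The next order.} With smoothness at the group boundaries we obtain the second-order power function of each test, and the gain up to $O(n^{-3/2})$ (Theorem~\ref{thm:third}). Regrouping contributes nothing to the coefficients.
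\item \emph{Size.} Under the same smoothness each size is within $O(n^{-1})$ of its limit. The two sizes differ by exactly this order at all but isolated critical values, so the remainder in Theorem~\ref{thm:second} is sharp (Corollary~\ref{cor:size}).
\item \emph{The sign rule.} The limiting covariance is never a projection. We determine the designs in which the sign of $A$ is nevertheless always right, and give designs in which it is not (Theorem~\ref{thm:sign}).
\end{enumerate}

In practice, the two tests should be compared through $a_q$. It is computed from the same ingredients as $A$ and the eigenvalues of one $G\times G$ matrix.

First-order theory for chi-squared statistics with random cells is due to Moore and Spruill (1975) and Pollard (1979), and for the Hosmer--Lemeshow groups to Surjanovic et al.\ (2024). Recent variants of the test are also analysed at first order (Ebrahim 2026; Ebrahim, Hussein and El-Kotory 2026). Higher-order work takes the cells as given: see Yarnold (1972) on lattice effects, Drost et al.\ (1989) on power, and McCullagh (1985) and Taneichi et al.\ (2011) on models with estimated coefficients. We have not found an earlier expansion for groups formed on the fitted risk.

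The proof combines four known devices. The density of an estimator is written through the density of its score, as in Skovgaard (1990) and Almudevar et al.\ (2000). The score is perturbed by Gaussian noise, as in Barber and Janson (2022). We condition on boundary order statistics, as Bjerve (1977) did for trimmed means. Finally we use an Edgeworth expansion with lattice and continuous components, in the tradition of Bhattacharya and Rao (1976) and Babu and Singh (1989). The versions needed here are proved in full.

Section~\ref{sec:test} recalls the statistics, Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses their use. The Appendix contains the proofs.

\section{The two statistics}\label{sec:test}

\subsection{Model, groups and correction}

The records $(\bx_i,y_i)$, $i=1,\dots,n$, have binary responses and covariates in $\R^p$. The working model is $\pi_{\bth}(\bx)=\operatorname{expit}(\bx^\top\bth)$, with maximum likelihood estimate $\hat{\bb}$. The records are ranked on $\bx_i^\top\hat{\bb}$ and divided into $G$ consecutive groups of non-random sizes $n_g$, where $|n_g-n/G|\le1$. Let $o_g$ and $e_g$ be the sums of the responses and of the fitted risks in group $g$. With $\bar\pi_g=e_g/n_g$ and $V_g=n_g\bar\pi_g(1-\bar\pi_g)$,
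\[
\HL=\sum_g\frac{(o_g-e_g)^2}{V_g},\qquad C=\sum_g\frac{(1-2\bar\pi_g)(o_g-e_g)}{V_g},\qquad \EF=\HL-C .
\]
Ties may be broken in any way, and the statistics may take any value when $\hat{\bb}$ does not exist.

\subsection{The Gaussian comparison}

EKE write $\HL=\|\bm r\|^2$ and $C=\bm b^\top\bm r$, with weights $\bm b$ of order $n^{-1/2}$. Part (b) of their Theorem~2 takes $\bm r\sim N_G(\bm m,\bm\Sigma)$, where $\bm\Sigma$ is a projection of rank $k$ whose range contains $\bm m$. Under their density condition it gives
\begin{equation}\label{eq:eke}
\Pr(\EF>q)-\Pr(\HL>q)=-\rho f(q)A+O(n^{-1}),\qquad A=\bm b^\top\bm m .
\end{equation}
Here $f$ is the $\chi^2_k(\|\bm m\|^2)$ density, and $\rho>0$ is a ratio of Bessel functions for which $\rho f$ is the $\chi^2_{k+2}(\|\bm m\|^2)$ density.

\section{Theory with a fixed number of groups}\label{sec:theory}

\subsection{Setting}\label{sec:setting}

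Write $\bx=(1,z,\bm w^\top)^\top$, where $\bm w$ may be absent, discrete or continuous. The records are independent and identically distributed, and the law of $\bx$ does not depend on $n$. For a fixed $\bb$ put $\eta=\bx^\top\bb$, $\pi=\pi_{\bb}(\bx)$ and $v=\pi(1-\pi)$. We consider the local departures
\[
\Pr(y=1\mid\bx)=\pi+n^{-1/2}h(\bx).
\]
The function $h$ may depend on $n$, so local departures on the logit scale are included. The null hypothesis is $h=0$.

Let $t_g$ be the $g/G$ quantile of $\eta$, with $t_0=-\infty$ and $t_G=\infty$. Put $g(\bx)=g$ when $t_{g-1}<\eta\le t_g$. We assume the following for some constant $K$.
\begin{enumerate}
\item[(B1)] $G\ge3$ and $p\ge2$ are fixed, $\bx$ has moments of all orders, and $|h(\bx)|\le K(1+\|\bx\|)^K$.
\item[(B2)] The coefficient of $z$ in $\bb$ is not zero, and $z$ has a conditional density given $\bm w$ that is bounded by $K$. For all $\bth$ near $\bb$, the density of $\bx^\top\bth$ is at least $1/K$ on a fixed neighbourhood of each of $t_1,\dots,t_{G-1}$.
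\item[(B3)] No non-trivial linear combination of $z$, the components of $\bm w$ and the $G$ indicators $1\{g(\bx)=g\}$ vanishes almost surely.
\end{enumerate}
All five simulation designs of EKE satisfy these conditions. The remainders below are uniform over $q$ in compact subsets of $(0,\infty)$, and over all $h$ that satisfy the conditions with the same constants.

Let $\bm\iota_g$ be the $g$th unit vector of $\R^G$ and let $\bm\iota=\bm\iota_{g(\bx)}$. Define
\[
\pi^0_g=\E\{\pi\mid g(\bx)=g\},\qquad V^0_g=\pi_g^0(1-\pi_g^0)/G,\qquad \bm V_0=\operatorname{diag}(V_g^0),
\]
\[
\bm M=\E(v\bx\bx^\top),\qquad \bm U=\E(v\bm\iota\bx^\top),\qquad \bm\psi_g(\bx)=\bm V_0^{-1/2}(\bm\iota_g-\bm U\bm M^{-1}\bx).
\]
With $\bm\psi=\bm\psi_{g(\bx)}(\bx)$, the limiting mean, covariance and correction weights are
\[
\bm m=\E(h\bm\psi),\qquad \bm\Sigma=\E(v\bm\psi\bm\psi^\top),\qquad \tilde b_g=(1-2\pi_g^0)/(V_g^0)^{1/2}.
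\]
Because $\bx$ contains the intercept, every $\bm\psi_g(\bx)$ lies in the hyperplane $\cH$ orthogonal to $\bm V_0^{1/2}\bm1_G$. Also $\E(v\bm\psi\bx^\top)=\bm0$. By (B3), $\bm M$ is positive definite and $\bm\Sigma$ is positive definite on $\cH$. Moreover $\bm\Sigma\preceq\bm V_0^{-1}\E(v\bm\iota\bm\iota^\top)$, and the $g$th entry of this diagonal matrix is $1-\operatorname{var}\{\pi\mid g(\bx)=g\}/(GV^0_g)<1$. The eigenvalues of $\bm\Sigma$ therefore satisfy
\[
1>\lambda_1\ge\dots\ge\lambda_{G-1}>\lambda_G=0,
\]
and $\bm\Sigma$ is never a projection.

Let $c_j$ and $\nu_j$ be the coordinates of $\tilde{\bm b}$ and $\bm m$ in an orthonormal basis of eigenvectors. The limiting form of the alignment of EKE is
\[
A=n^{-1/2}a,\qquad a=\tilde{\bm b}^\top\bm m=\sum_{j<G}c_j\nu_j .
\]
The projection $\tilde{\bm b}_{\cH}$ of $\tilde{\bm b}$ on $\cH$ is not zero, since $\tilde b_g/(V_g^0)^{1/2}=-2G\sinh(\operatorname{logit}\pi_g^0)$ decreases strictly with $g$.

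\subsection{Second-order power}

Let $\bm Z\sim N_G(\bm m,\bm\Sigma)$, let $f$ be the density of $\|\bm Z\|^2$, and put $B(\bd)=\tilde{\bm b}^\top\bd$. For a polynomial $\varphi$ write
\[
\cD_q(\varphi)=f(q)\,\E\{\varphi(\bm Z)\mid\|\bm Z\|^2=q\}=\partial_q\,\E\{\varphi(\bm Z);\|\bm Z\|^2\le q\}.
\]
Let $f_j$ be the density of $\|\bm Z\|^2+\lambda_j\chi^2_2$, the two terms being independent.

\begin{theorem}\label{thm:second}
Under (B1)--(B3),
\begin{equation}\label{eq:second}
\Pr(\EF>q)-\Pr(\HL>q)=-n^{-1/2}a_q+O(n^{-1}),\qquad a_q=\cD_q(B)=\sum_{j<G}f_j(q)\,c_j\nu_j .
\end{equation}
In particular, the sizes of the two tests differ by $O(n^{-1})$.
\end{theorem}

The probabilities in \eqref{eq:second} are those of the statistics of Section~\ref{sec:test}, and nothing is assumed about their distribution. If the non-zero eigenvalues were all one, every $f_j$ would equal $\rho f$ and the formula would reduce to \eqref{eq:eke}. In the logistic model each eigendirection has its own positive weight, so we call $a_q$ the weighted alignment.

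\begin{corollary}\label{cor:adjusted}
Assume (B1)--(B3) and fix $0<\alpha<1$. Let each test use the $1-\alpha$ quantile of its own exact null distribution at $\bb$, and let $q$ be that quantile for the null limit. The two critical values differ by $O(n^{-1})$, and the power of $\EF$ exceeds that of $\HL$ by $-n^{-1/2}a_q+O(n^{-1})$. Hence, if $a_q$ stays away from zero, $\EF$ is the more powerful test for large $n$ if and only if $a_q<0$.
\end{corollary}

\subsection{The next order}

One more condition gives a further term.
\begin{enumerate}
\item[(B4)] $\E(h\bx)=\bm0$. For each polynomial $\varphi$ in $(\bx,\pi,h)$, the map $(\bth,t)\mapsto\E(\varphi;\bx^\top\bth\le t)$ is twice continuously differentiable on a fixed neighbourhood of each $(\bb,t_g)$, $0<g<G$, with derivatives bounded uniformly in $n$.
\end{enumerate}
The first requirement says that $\bb$ is the pseudo-true coefficient. The second holds if $h$ and the conditional density of $z$ are continuously differentiable in $z$, with derivatives bounded by a polynomial in $\|\bx\|$. When $\bm w$ takes finitely many values, this is needed only near the boundaries $\eta=t_g$.

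With $\bm\Sigma^+$ the Moore--Penrose inverse, put
\[
\ell=\bm\psi^\top\bm\Sigma^+(\bd-\bm m),\qquad Q_1=\bx^\top\bm M^{-1}\bx,\qquad Q_2=\bm\psi^\top\bm\Sigma^+\bm\psi .
\]
Averaging over $\bx$ defines a cubic polynomial on $\cH$:
\begin{equation}\label{eq:Pi}
\Pi(\bd)=\E\Bigl[(1-2\pi)\Bigl\{\frac v6\bigl(\ell^3-3(Q_1+Q_2)\ell\bigr)+\frac h2\bigl(\ell^2-Q_2\bigr)\Bigr\}\Bigr].
\end{equation}

\begin{theorem}\label{thm:third}
Under (B1)--(B4),
\begin{align}
\Pr(\HL>q)&=\Pr(\|\bm Z\|^2>q)+n^{-1/2}\,\E\{\Pi(\bm Z);\|\bm Z\|^2>q\}+O(n^{-1}),\label{eq:HL}\\
\Pr(\EF>q)-\Pr(\HL>q)&=-n^{-1/2}a_q-n^{-1}a_q^{(2)}+O(n^{-3/2}),\label{eq:third}
\end{align}
where $a^{(2)}_q=\cD_q(B\Pi)+\tfrac12\partial_q\cD_q(B^2)$.
\end{theorem}

The polynomial $\Pi$ collects the skewness of the responses, the bias that estimation gives to the residuals (the term in $Q_1$), and the change of variance under the departure. It contains no derivative with respect to the group boundaries. Such derivatives appear in the proof, in both the mean and the covariance, and they cancel.

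\begin{corollary}\label{cor:size}
Under (B1)--(B4) with $h=0$, both $\Pr(\HL>q)$ and $\Pr(\EF>q)$ equal $\Pr(\|\bm Z\|^2>q)+O(n^{-1})$. Their difference, multiplied by $n$, has a non-zero limit for all but finitely many $q$ in any compact subset of $(0,\infty)$.
\end{corollary}

\subsection{The sign of the gain}

The alignments $a$ and $a_q$ have the same sign whenever the products $c_j\nu_j$ share a sign. The next result settles when they agree for every departure.

\begin{theorem}\label{thm:sign}
Assume (B1)--(B3) and fix $q>0$.
\begin{enumerate}
\item[(a)] If $\tilde{\bm b}_{\cH}$ is an eigenvector of $\bm\Sigma$, then $a_q$ is a positive multiple of $a$ for every $h$.
\item[(b)] Otherwise there is a bounded $h$, not depending on $n$, with $\E(h\bx)=\bm0$ and $a<0<a_q$. Against this departure $A$ is negative, yet $\HL$ is more powerful than $\EF$ for all large $n$. The limiting power can be taken arbitrarily close to any value between the limiting size and one.
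\item[(c)] For every $G\ge3$, case (b) occurs in a design with one covariate, where $h$ is a function of $\eta$.
\end{enumerate}
\end{theorem}

Corollary~1 of EKE is a statement about their Gaussian model, and it is not contradicted. Theorem~\ref{thm:sign} shows that it does not carry over to the binary statistics in general.

\section{Discussion}\label{sec:discussion}

The second-order comparison of the two tests survives both the discreteness of the responses and the grouping by fitted risk, provided that the alignment is weighted. This has three consequences for their use.
\begin{itemize}
\item For a suspected departure, compute $a_q$ and prefer $\EF$ when it is negative. Each weight $f_j(q)$ is the density of a weighted sum of noncentral chi-squared variables.
\item The comparison is the same, to this order, with a common critical value and with size adjustment.
\item Under (B4), the size error of the $\chi^2_{G-2}$ reference is the fixed discrepancy between that law and $\sum_j\lambda_j\chi^2_{1,j}$, plus $O(n^{-1})$.
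\end{itemize}

Our conditions are stronger than those needed for the first-order limit: we use all moments and one conditionally continuous covariate. The constants in the remainders depend on the design and are not evaluated. We ran no simulations, and Theorem~\ref{thm:sign} does not say how often the unweighted rule fails; in the main power study of EKE it was right in 31 of 33 settings. Their results on many groups and on corrupted records are outside the scope of this paper.

\appendix
\section{Proofs}

The plan is to fix a value $\bth$ of the coefficients and condition on the groups that it produces. The score and the table are then sums of independent vectors, for which Lemma~\ref{lem:local} gives a local expansion. Evaluating that expansion at score zero and integrating over $\bth$ gives the law of the table at the estimate (Lemmas~\ref{lem:table} and \ref{lem:marginal}). Lemma~\ref{lem:prob} converts this law into rejection probabilities.

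Throughout, $n$ is large, $K$ and $c>0$ are constants that may change from line to line, and $L$ is an arbitrary positive integer. A quantity is \emph{negligible} if it is $O(n^{-L})$ for every $L$. We write $\phi$ for the density of $\bm Z$ on $\cH$, and $\phi_{\bm M}$ for the $N(\bm0,\bm M)$ density. We always take
\[
\bth=\bb+n^{-1/2}\bt,\qquad\|\bt\|\le n^{1/4}.
\]
Put $\bm X_g=(\bx,\bm\psi_g(\bx))$ and $\bm X=(\bx,\bm\psi)$. By Section~\ref{sec:setting}, $\E(v\bm X\bm X^\top)=\operatorname{diag}(\bm M,\bm\Sigma)$ is positive definite on $\R^p\times\cH$.

\subsection{Groups at fixed coefficients}

Let $F_{\bth}$ be the distribution function of $\bx^\top\bth$, which has a bounded density by (B2). For $0=\gamma_0<\gamma_1<\dots<\gamma_G=1$ and $\bo=(\bth,\bm\gamma)$, define the slabs
\[
I_g(\bo)=\{\bx:\gamma_{g-1}<F_{\bth}(\bx^\top\bth)\le\gamma_g\}.
\]
The limiting groups correspond to $\bo_0=(\bb,\bm\gamma^0)$, where $\gamma^0_g=g/G$.

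\begin{lemma}\label{lem:slab}
For $\bo$ near $\bo_0$, $\E\{\|\bx\|^L;\bx\in I_g(\bo)\triangle I_g(\bo_0)\}\le K_L\|\bo-\bo_0\|$. For almost all $t$ near $t_g$, $\E(\|\bx\|^L\mid\bx^\top\bth=t)\le K_L$.
\end{lemma}

\begin{proof}
Given $\bm w$, the equation $\bx^\top\bth=t$ has one solution $z$. For $(\bth,t)$ near $(\bb,t_g)$, this solution and its gradient in $(\bth,t)$ are $O(1+\|\bm w\|)$. The conditional density of $z$ is bounded, so
\[
\E\bigl\{\|\bx\|^L\,|1(\bx^\top\bth\le t)-1(\eta\le t_g)|\bigr\}\le K_L(\|\bth-\bb\|+|t-t_g|).
\]
Since $\|\bx\|\ge1$, this gives $|F_{\bth}(t_g)-g/G|\le K\|\bth-\bb\|$. The lower bound in (B2) then gives $|F_{\bth}^{-1}(\gamma_g)-t_g|\le K\|\bo-\bo_0\|$, and the first claim follows. For the same reason the measure $\E(\|\bx\|^L;\bx^\top\bth\in\dd t)$ has a bounded density near $t_g$. Dividing by the density of $\bx^\top\bth$ proves the second claim.
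\end{proof}

Now group the sample by $\bx_i^\top\bth$, breaking ties by index; for fixed $\bth$, ties have probability zero. Let $g_i$ be the group of record $i$. For $g<G$, call the last record of group $g$ a boundary record, and let $\hat\gamma_g$ be its value of $F_{\bth}(\bx_i^\top\bth)$. This is a uniform order statistic of rank $N_g=n_1+\dots+n_g=ng/G+O(1)$. Put
\[
\hat{\bo}=(\bth,\hat{\bm\gamma}),\qquad\bm\Delta=n^{1/2}(\hat{\bm\gamma}-\bm\gamma^0),\qquad\cG_{\bth}=\{\|\bm\Delta\|\le n^{1/4}\}.
\]

Fix a set $\mathcal A$ of at most $p+2$ indices. Call a record \emph{special} if it is a boundary record or its index is in $\mathcal A$. Let $\cF$ be generated by all the labels $g_i$, the indices of the boundary records and the values of the special records. Once the special records are fixed, the labels restrict each other record separately to its slab. Given $\cF$, the other records are therefore independent, and those of group $g$ have the law of $(\bx,y)$ given $\bx\in I_g(\hat{\bo})$. Each group contains $n/G+O(1)$ of them.

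Let $Y=1+\|\bm\Delta\|+\sum_{\text{special}}\|\bx_i\|$. The moments of $\bm\Delta$ are bounded. Conditioning on all the values $\bx_i^\top\bth$ and applying Lemma~\ref{lem:slab} to the boundary records gives
\begin{equation}\label{eq:Y}
\E(Y^L;\cG_{\bth})\le K_L .
\end{equation}

Let $\sigma_n=n^{-p-16}$. Let $\bm\varepsilon_1\in\R^p$ and $\bm\varepsilon_2\in\cH$ be centred normal vectors with covariance $\sigma_n^2$ times the identity, independent of each other and of the data. Define
\[
\bm\xi_i=\Bigl(\{y_i-\pi_{\bth}(\bx_i)\}\bm X_{g_i}(\bx_i),\ (y_i-\pi^0_{g_i})\bm\iota_{g_i}\Bigr),\qquad
\bm\Xi_{\bth}=n^{-1/2}\Bigl\{\sum_i\bm\xi_i+(\bm\varepsilon_1,\bm\varepsilon_2,\bm0)\Bigr\}.
\]
The three blocks of $\bm\Xi_{\bth}$ lie in $\R^p$, in $\cH$ and in a fixed translate of $n^{-1/2}\mathbb Z^G$. Densities refer to Lebesgue measure on the first two spaces and to mass $n^{-G/2}$ at each lattice point. Let $\mathbb T$ be the closed period interval of $t\mapsto e^{\ii t}$ centred at zero.

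\begin{lemma}\label{lem:cramer}
For each $\delta>0$ there is $c>0$ with the following property for large $n$. If $\|\bo-\bo_0\|\le2n^{-1/4}$ and $\bk=(\bk_1,\bk_2)\in(\R^p\times\cH)\times\mathbb T^G$ has $\|\bk\|\ge\delta$, then
\[
\min_g\Bigl|\E\bigl[\exp\{\ii(y-\pi_{\bth})\bk_1^\top\bm X_g+\ii k_{2g}y\}\mid\bx\in I_g(\bo)\bigr]\Bigr|\le1-c .
\]
\end{lemma}

\begin{proof}
Otherwise there are $n_j\to\infty$, $\bo_j\to\bo_0$ and $\bk^{(j)}$ with $\|\bk^{(j)}\|\ge\delta$ for which all $G$ moduli tend to one. By Lemma~\ref{lem:slab}, the conditional laws converge in total variation to the null laws given $I_g(\bo_0)$. The moduli thus tend to one under these fixed laws as well. Each exponential then differs from its mean by a term that tends to zero in $L^2$. Along a subsequence it converges almost surely to a constant of modulus one, which depends only on $g$. As $0<\pi<1$, this holds for both values of $y$ and almost every $\bx\in I_g(\bo_0)$.

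For almost every $\bx\in I_g(\bo_0)$, with last components $\bm w$, Fubini's theorem and (B2) give a bounded set $\mathcal Z$ of positive Lebesgue measure such that the convergence holds at $(1,z,\bm w)$ for all $z\in\mathcal Z$. For $y=0$ the phase is $-\Theta_j(z)\pi_{\bth_j}(1,z,\bm w)$, where $\Theta_j=\bk_1^{(j)\top}\bm X_g$ is affine in $z$.

Suppose that the norm of the coefficients of $\Theta_j$ tends to infinity along a subsequence. Along a further subsequence, the phase divided by that norm converges locally in $C^2$ to $-\Theta(z)\pi(1,z,\bm w)$, with $\Theta$ affine and not zero. This limit is analytic. It is not constant, because it tends to zero at one end of the line. Integration by parts shows that the integral of the exponential tends to zero over every compact interval free of critical points of the limit. Finite unions of such intervals approximate $\mathcal Z$ in measure, so the integral over $\mathcal Z$ tends to zero. This contradicts convergence on $\mathcal Z$ to a constant of modulus one.

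Hence $\bk_1^{(j)\top}\bm X$ is bounded in $j$ for almost every $\bx$. The sequence $\bk_1^{(j)}$ is then bounded, since otherwise a limit point of its direction would be orthogonal to $\bm X$ almost surely. Let $\bk$ be a limit point of $\bk^{(j)}$. The limiting phase for $y=0$ is analytic in $z$ and takes countably many values on $\mathcal Z$. It is therefore constant, and so zero. Thus $\bk_1^\top\bm X=0$ almost surely and $\bk_1=\bm0$. Comparing $y=1$ with $y=0$ gives $e^{\ii k_{2g}}=1$ for all $g$. So $\bk=\bm0$, a contradiction.
\end{proof}

Let $\bm\mu$, $\bm\Omega$ and $n^{-1/2}\kappa_3(\cdot)$ be the mean, the covariance and the third-cumulant form of $\bm\Xi_{\bth}$ given $\cF$. Let $\cE_{\bth}$ be the Edgeworth density, whose Fourier transform is
\[
\exp(\ii\bk^\top\bm\mu-\bk^\top\bm\Omega\bk/2)\{1+n^{-1/2}\kappa_3(\ii\bk)/6\}.
\]
Its form is preserved by linear maps, including marginalization.

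To describe the cumulants, subtract from the third block of $\bm\Xi_{\bth}$ the sum of $\bm U\bm M^{-1}$ times the first block and $\bm V_0^{1/2}$ times the second. We call the result the \emph{reduced block}. This map has determinant one, and it turns the third block of $\bm\xi_i$ into $\{\pi_{\bth}(\bx_i)-\pi^0_{g_i}\}\bm\iota_{g_i}$. Write
\[
\bar\E\varphi=G^{-1}\sum_g\E\{\varphi_g\mid\bx\in I_g(\hat{\bo})\},\qquad W=Y+\|\bt\|,\qquad\ell_0=\bx^\top\bt,
\]
where the expectation is over a generic $\bx$. Let $\bm\xi_*$ be the sum of the first two blocks of $\bm\xi_i$ over the special records. We have
\[
n^{1/2}\{\Pr(y=1\mid\bx)-\pi_{\bth}\}=h-v\ell_0-\tfrac12n^{-1/2}v(1-2\pi)\ell_0^2+O(n^{-1}|\ell_0|^3).
\]
On $\cG_{\bth}$, the first two blocks therefore have the following cumulants, the last for $\|\bk\|\le1$:
\begin{equation}\label{eq:cum}
\begin{aligned}
\text{mean}&=\bar\E\bigl[\{h-v\ell_0-\tfrac12n^{-1/2}v(1-2\pi)\ell_0^2\}\bm X_g\bigr]+n^{-1/2}\bm\xi_*+O(n^{-1}W^3),\\
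\text{covariance}&=\bar\E\bigl[\{v+n^{-1/2}(1-2\pi)h\}\bm X_g\bm X_g^\top\bigr]+O(n^{-1}W^2),\\
\kappa_3(\bk)&=\E\{v(1-2\pi)(\bk^\top\bm X)^3\}+O(n^{-1/2}W).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:slab}, this mean is $(\E(h\bx)-\bm M\bt,\bm m)+O(n^{-1/2}W^2)$, and this covariance is $\operatorname{diag}(\bm M,\bm\Sigma)+O(n^{-1/2}W)$. The reduced block has mean
\begin{equation}\label{eq:mean3}
n^{1/2}\bar\E\{(\pi_{\bth}-\pi^0_g)\bm\iota_g\}+O(n^{-1/2})=O(W),
\end{equation}
and its covariance with the first two blocks is $O(n^{-1/2}W)$. The errors in all second moments depend on $Y$ only through $\|\bm\Delta\|\le n^{1/4}$. Hence the covariance in the reduced coordinates converges, uniformly on $\cG_{\bth}$, to the positive definite block-diagonal matrix formed by $\bm M$, $\bm\Sigma$ and $\operatorname{diag}[\operatorname{var}\{\pi\mid g(\bx)=g\}/G]$.

Since $n^{-1/2}W^2\le KY^2$, the three means give, one block after another,
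\begin{equation}\label{eq:env}
1+\|\bt\|+\|\bd\|+\|\bu\|\le KY^2\{1+\|(\bm0,\bd,\bu)-\bm\mu\|\}\qquad\text{on }\cG_{\bth}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $p_{\bth}(\cdot\mid\cF)$ be the conditional density of $\bm\Xi_{\bth}$, taken continuous in the first two blocks. On $\cG_{\bth}$,
\[
|p_{\bth}(\bm\zeta\mid\cF)-\cE_{\bth}(\bm\zeta)|\le K_Ln^{-1}(1+\|\bm\zeta-\bm\mu\|)^{-L}.
\]
\end{lemma}

\begin{proof}
The special records affect only $\bm\mu$, and the other summands have uniformly bounded moments of each order. Let $\Phi$ be the conditional characteristic function of $\bm\Xi_{\bth}-\bm\mu$. For a small fixed $\delta$ and $\|\bk\|\le\delta n^{1/2}$, Taylor's formula for each factor gives
\[
\log\Phi(\bk)=-\bk^\top\bm\Omega\bk/2+n^{-1/2}\kappa_3(\ii\bk)/6+R(\bk).
\]
Here $R$ and each of its derivatives is $O\{n^{-1}(1+\|\bk\|)^4\}$, and the moduli of the last two terms sum to at most $\bk^\top\bm\Omega\bk/4$. In this region, the difference between $\Phi$ and the centred Edgeworth transform is thus $O(n^{-1}e^{-c\|\bk\|^2})$, and so is each derivative.

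Consider the rest of $(\R^p\times\cH)\times n^{1/2}\mathbb T^G$. A derivative of order $L$ of $\Phi$ is a sum of $O(n^L)$ products, each with at most $L$ differentiated factors. By Lemma~\ref{lem:cramer} it is at most $Kn^Ke^{-cn}\exp\{-\sigma_n^2\|\bk_1\|^2/(4n)\}$. The integral of this bound is negligible because $\sigma_n$ is a power of $n$. The same is true of the derivatives of the Edgeworth transform on $\|\bk\|>\delta n^{1/2}$. Fourier inversion, applied to the two densities multiplied by each monomial in $\bm\zeta-\bm\mu$ of degree at most $L$, completes the proof.
\end{proof}

\subsection{The table at the estimate}

We describe the Hosmer--Lemeshow table by
\[
\bd=(n\bm V_0)^{-1/2}(\bm o-\bm e),\qquad u_g=n^{-1/2}(o_g-n_g\pi^0_g),\qquad \bs=\bu-\bm V_0^{1/2}\bd,
\]
so that $s_g=n^{-1/2}(e_g-n_g\pi_g^0)$. Without the noise, $\bm\Xi_{\hat{\bb}}$ would equal $(\bm0,\bd,\bu)$.

Let $\bm S(\bth)=\sum_i\bx_i\{y_i-\pi_{\bth}(\bx_i)\}$ and $\bm M_n(\bth)=\sum_iv_{\bth}(\bx_i)\bx_i\bx_i^\top$, where $v_{\bth}=\pi_{\bth}(1-\pi_{\bth})$. Let $\tilde{\bb}$ solve $\bm S(\bth)+\bm\varepsilon_1=\bm0$, and write $\bm\Xi_{\tilde{\bb}}=(\bm0,\tilde{\bd},\tilde{\bu})$. Let $\mathcal B$ be the event that the design has full rank, that $\tilde{\bb}$ exists within $n^{-1/4}$ of $\bb$, and that $\cG_{\tilde{\bb}}$ holds. With $\mathcal A=\{1,\dots,p\}$, define
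\[
J=n^{-p}\binom np\det(\bx_1,\dots,\bx_p)^2\prod_{i\le p}v_{\bth}(\bx_i),
\]
\[
\Psi_n(\bd,\bs)=\int_{\|\bt\|\le n^{1/4}}\E\bigl\{J\,\cE_{\bth}(\bm0,\bd,\bs+\bm V_0^{1/2}\bd);\cG_{\bth}\bigr\}\,\dd\bt .
\]
By \eqref{eq:Y} and \eqref{eq:env}, $\Psi_n$ and each of its derivatives is $O\{(1+\|\bd\|+\|\bs\|)^{-L}\}$, uniformly in $n$.

\begin{lemma}\label{lem:table}
(a) $\Pr(\mathcal B^c)$ is negligible.
(b) The law of $(\tilde{\bd},\tilde{\bu})$ restricted to $\mathcal B$ has density
\[
\Psi_n(\bd,\bu-\bm V_0^{1/2}\bd)+O\{n^{-1}(1+\|\bd\|+\|\bu\|)^{-L}\}.
\]
(c) With probability $1-O(n^{-2})$, $\hat{\bb}$ exists, $\tilde{\bu}=\bu$ and $\|\tilde{\bd}-\bd\|\le n^{-3}$.
\end{lemma}

\begin{proof}
(a) By the inequalities of Rosenthal and Markov, the following hold outside an event of negligible probability:
\begin{gather*}
\|\bm S(\bb)\|\le n^{0.6},\qquad\|n^{-1}\bm M_n(\bb)-\bm M\|\le n^{-1/4},\\
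\sum_i\|\bx_i\|^3\le Kn,\qquad\max_i\|\bx_i\|\le n,\qquad\|\bm\varepsilon_1\|+\|\bm\varepsilon_2\|\le n\sigma_n .
\end{gather*}
Then $\bm M_n(\bth)\succeq cn\bm I$ for $\|\bth-\bb\|\le n^{-1/4}$. By strict concavity of the log likelihood, $\hat{\bb}$ and $\tilde{\bb}$ exist within $Kn^{-0.4}$ of $\bb$, and $\|\tilde{\bb}-\hat{\bb}\|\le K\sigma_n$.

The inequality of Vapnik and Chervonenkis (1971) bounds by $Kn^Ke^{-cnt^2}$ the probability that the empirical and the true probability of some half-space differ by more than $t$. With $t=n^{-1/3}$ it shows that, except with negligible probability, $\|\bm\Delta\|\le Kn^{1/6}$ for all $\bth$ near $\bb$ at once.

(b) For a design of full rank, $\bth\mapsto-\bm S(\bth)$ is injective with Jacobian $\det\bm M_n(\bth)$. Let $\mathsf g$ be the density of $n^{-1/2}\bm\varepsilon_1$. Let $\varphi(\bth)\ge0$ be a measurable function of $\bth$, the data and $\bm\varepsilon_2$. The substitution $\bm\varepsilon_1=-\bm S(\bth)$ gives
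\begin{equation}\label{eq:change}
\E\{\varphi(\tilde{\bb});\mathcal B\}=\int_{\|\bt\|\le n^{1/4}}\E\bigl[\varphi(\bth)\det\{\bm M_n(\bth)/n\}\,\mathsf g\{n^{-1/2}\bm S(\bth)\};\cG_{\bth}\bigr]\dd\bt .
\end{equation}
By the Cauchy--Binet formula, the determinant is the average of the $\binom np$ copies of $J$ formed from the subsets of $p$ records. Take $\varphi$ to be a function of the last two blocks of $\bm\Xi_{\bth}$. The rest of the integrand is then almost surely symmetric in the records, so the determinant may be replaced by $J$, which is $\cF$-measurable. Conditioning on $\cF$ shows that the required density is exactly
\[
\int_{\|\bt\|\le n^{1/4}}\E\{J\,p_{\bth}(\bm0,\bd,\bu\mid\cF);\cG_{\bth}\}\,\dd\bt .
\]
Now apply Lemma~\ref{lem:local}, \eqref{eq:Y} and \eqref{eq:env}.

(c) Take $\varphi(\bth)=1\{|(\bx_1-\bx_2)^\top\bth|\le\sigma_n^{1/2}\}$ in \eqref{eq:change}. For fixed $\bth$ its expectation is $O(\sigma_n^{1/2})$. In each Cauchy--Binet term, let $\mathcal A$ consist of that term's $p$ indices together with 1 and 2. The conditional expectation of $\mathsf g\{n^{-1/2}\bm S(\bth)\}$ is the density at zero of the first block, which is bounded on $\cG_{\bth}$ by Lemma~\ref{lem:local}. By the Cauchy--Schwarz inequality, \eqref{eq:change} is $O(n^{p/4}\sigma_n^{1/4})=O(n^{-4})$.

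Summing over pairs, all gaps between the values $\bx_i^\top\tilde{\bb}$ exceed $\sigma_n^{1/2}$ with probability $1-O(n^{-2})$. By the proof of (a), replacing $\tilde{\bb}$ by $\hat{\bb}$ moves each value by at most $Kn\sigma_n=o(\sigma_n^{1/2})$. The two estimates therefore give the same groups. Then $\tilde{\bu}=\bu$ and $\|\tilde{\bd}-\bd\|\le Kn^3\sigma_n\le n^{-3}$.
\end{proof}

Put $\Psi^0_n(\bd)=\int\Psi_n(\bd,\bs)\,\dd\bs$ and $\Psi^g_n(\bd)=\int s_g\Psi_n(\bd,\bs)\,\dd\bs$ for $g=1,\dots,G$.

\begin{lemma}\label{lem:marginal}
Under (B1)--(B3), $\Psi_n^0=\phi+O(n^{-1/2})$. If (B4) also holds, then
\[
\Psi^0_n=\phi\,(1+n^{-1/2}\Pi)+O(n^{-1}),\qquad\Psi^g_n=O(n^{-1/2}).
\]
These bounds are uniform in $\bd$ and hold for the derivatives of each fixed order.
\end{lemma}

\begin{proof}
Integrating $\cE_{\bth}$ over $\bs$ leaves the Edgeworth density of the first two blocks at $(\bm0,\bd)$. We expand it in the cumulants \eqref{eq:cum} about their leading values. The argument for \eqref{eq:env} applies also to the intermediate means in Taylor's formula. Each remainder, with its derivatives in $\bd$, is therefore at most the stated power of $n$ times $K_LY^{K_L}(1+\|\bt\|)^{-L}$. By \eqref{eq:Y} it keeps its order after multiplication by $J$, expectation and integration over $\bt$. In the explicit terms, the restriction on $\bt$ can be dropped at negligible cost, and $\Pr(\cG_{\bth}^c)$ is negligible.

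The leading term is $\phi_{\bm M}\{\bm M\bt-\E(h\bx)\}\phi(\bd)$, with remainder of order $n^{-1/2}$. By Cauchy--Binet,
\begin{equation}\label{eq:EJ}
\E J=\{1+O(n^{-1})\}\det\E(v_{\bth}\bx\bx^\top)=\det\bm M\,\{1+n^{-1/2}l(\bt)\}+O\{n^{-1}(1+\|\bt\|^2)\},
\end{equation}
with $l$ linear. Since $\det\bm M\cdot\phi_{\bm M}\{\bm M\bt-\E(h\bx)\}$ is a probability density in $\bt$, the first claim follows.

Now assume (B4). This density is then that of $N(\bm0,\bm M^{-1})$. By the implicit function theorem, $F_{\bth}^{-1}(\gamma_g)$ is twice continuously differentiable. For polynomials $\varphi_g$ in $(\bx,\pi,h)$ it follows that
\begin{equation}\label{eq:Ebar}
\bar\E\varphi=\E\varphi_{g(\bx)}+n^{-1/2}\{\dot\E_{\bt}\varphi+l_\varphi(\bm\Delta)\}+O(n^{-1}W^2).
\end{equation}
Here $l_\varphi$ is linear, and $\dot\E_{\bt}$ is the derivative of the slab average with respect to $\bth$, in the direction $\bt$, at $\bo_0$. For each $\bth$, the slabs $I_g(\bth,\bm\gamma^0)$ form a partition into sets of probability $1/G$. Hence
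\begin{equation}\label{eq:cancel}
\dot\E_{\bt}\varphi=0\qquad\text{if $\varphi_g$ does not depend on $g$.}
\end{equation}

In what follows $\ell$ and $Q_2$ are formed with $\bm\psi_g$ inside slab $g$. Put $\ell_+=\ell_0+\ell$ and $Q_+=Q_1+Q_2$. At the point $(\bm0,\bd)$, the leading inverse covariance times the deviation from the leading mean is $(\bt,\bm\Sigma^+(\bd-\bm m))$, whose inner product with $\bm X_g$ is $\ell_+$. Differentiating the normal density in its mean and covariance, and adding the third-cumulant term, gives the Edgeworth density as
\[
\phi_{\bm M}(\bm M\bt)\,\phi(\bd)\,\{1+n^{-1/2}(P_1+P_2+P_3)\}
\]
with a remainder of order $n^{-1}$. Here
\begin{align*}
P_1&=\dot\E_{\bt}\Bigl[(h-v\ell_0)\ell_++\frac v2(\ell_+^2-Q_+)\Bigr],\\
P_2&=\E\Bigl[(1-2\pi)\Bigl\{-\frac v2\ell_0^2\ell_++\frac h2(\ell_+^2-Q_+)+\frac v6(\ell_+^3-3Q_+\ell_+)\Bigr\}\Bigr],
\end{align*}
and $P_3$ is linear in $(\bm\Delta,\bm\xi_*)$, with coefficients that are polynomials in $(\bt,\bd)$.

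We first dispose of $P_3$. The variable $\hat\gamma_g$ lies between the order statistics of ranks $N_g-p$ and $N_g$ of the $n-p$ uniform variables outside $\mathcal A$. Both are independent of $J\ge0$ and have mean $g/G+O(n^{-1})$. Thus $\E(J\bm\Delta;\cG_{\bth})=O(n^{-1/2})$. Next, $J$, $\cG_{\bth}$ and the set of special records depend only on the covariates. Taking the expectation over the responses first gives $\E(J\bm\xi_*;\cG_{\bth})=O\{n^{-1/2}(1+\|\bt\|)\}$. So $P_3$ contributes $O(n^{-1})$.

Terms that are odd in $\bt$ integrate to zero. This removes $l(\bt)$ in \eqref{eq:EJ}. The operator $\dot\E_{\bt}$ is linear in $\bt$, so the even part of $P_1$ is
\[
\dot\E_{\bt}(h\ell_0-v\ell_0\ell+v\ell_0\ell)=\dot\E_{\bt}(h\ell_0),
\]
which vanishes by \eqref{eq:cancel}. For $\bt\sim N(\bm0,\bm M^{-1})$ we have $\ell_0\sim N(0,Q_1)$. The averages of $\ell_0^2\ell_+$, $\ell_+^2$ and $\ell_+^3$ are then $Q_1\ell$, $\ell^2+Q_1$ and $\ell^3+3Q_1\ell$. Hence $P_2$ averages to $\Pi(\bd)$, which proves the expansion of $\Psi_n^0$.

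Finally, the covariance of the reduced block with the other two is $O(n^{-1/2}W)$. Up to a remainder of order $n^{-1/2}$, the integral of $s_g\cE_{\bth}$ over $\bs$ is therefore $\phi_{\bm M}(\bm M\bt)\phi(\bd)$ times the $g$th component of \eqref{eq:mean3}. By \eqref{eq:Ebar} and the definition of $\pi_g^0$, that component is linear in $(\bt,\bm\Delta)$ up to $O(n^{-1/2}W^2)$. As above, both linear terms contribute $O(n^{-1/2})$.
\end{proof}

\subsection{Rejection probabilities}

Let $\bm\varrho\in\R^{2G}$ consist of $n^{-1/2}\bs$ and the numbers $n_g/n-1/G$. Both $\bar\pi_g=\pi^0_g+(n/n_g)n^{-1/2}s_g$ and $V_g/n$ are fixed smooth functions of $\bm\varrho$ near zero. Put
\[
T(\bd,\bm\varrho,\kappa)=\sum_g\frac{nV_g^0}{V_g}\Bigl\{d_g^2-\kappa\,\frac{1-2\bar\pi_g}{(V_g^0)^{1/2}}\,d_g\Bigr\}.
\]
Then $T=\HL$ at $\kappa=0$ and $T=\EF$ at $\kappa=n^{-1/2}$. Also $T(\bd,\bm0,\kappa)=\|\bd\|^2-\kappa B(\bd)$. Define
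\[
\cK(\varphi;\bm\varrho,\kappa,q)=\int_{\{\bd\in\cH:\,T\le q\}}\varphi(\bd)\,\dd\bd,\qquad
\cP_n(\kappa,q)=\int_{\|\bs\|\le n^{1/4}}\cK\{\Psi_n(\cdot,\bs);\bm\varrho,\kappa,q\}\,\dd\bs .
\]
For small $(\bm\varrho,\kappa)$ and $q$ in a compact subset of $(0,\infty)$, the region in $\cK$ is the image of the unit ball under an affine map that depends smoothly on $(\bm\varrho,\kappa,q)$. The derivatives of $\cK$ of order $j$ in these arguments are thus bounded by $K\|\varphi\|_{C^j}$.

\begin{lemma}\label{lem:prob}
Under (B1)--(B3), $\Pr(\HL\le q)=\cP_n(0,q)+O(n^{-1})$ and
\[
\Pr(\EF>q)-\Pr(\HL>q)=\cP_n(0,q)-\cP_n(n^{-1/2},q)+O(n^{-3/2}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:table}, $\|\tilde{\bd}\|+\|\tilde{\bu}\|\le n^{1/4}$ except with negligible probability. On $\|\bd\|,\|\bu\|\le3n^{1/4}$, regard $T$ as a function of $(\bd,\bu)$, with $0\le\kappa\le n^{-1/2}$. There $T\ge\|\bd\|^2/2-1$. On bounded sets of $\bd$, $T$ converges to $\|\bd\|^2$ in $C^2$, uniformly in $\bu$ and $\kappa$. For fixed $\bu$, the set $\{T\le q\}$ therefore has the polar form
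\[
\{r\bm\vartheta:\ \bm\vartheta\in\cH,\ \|\bm\vartheta\|=1,\ 0\le r\le r_*(\bm\vartheta,\bu,\kappa,q)\}.
\]
By the implicit function theorem, $r_*$ is smooth and its derivatives of each order are bounded uniformly in $n$. We make three replacements.

First, replace $(\bd,\bu)$ by $(\tilde{\bd},\tilde{\bu})$. By Lemma~\ref{lem:table}(c), this changes $T$ by at most $n^{-2}$ with probability $1-O(n^{-2})$. For each $\bu$ the shell $|T-q|\le n^{-2}$ has volume $O(n^{-2})$, and the density is $O\{(1+\|\bu\|)^{-L}\}$. The cost is $O(n^{-2})$.

Second, replace the density by $\Psi_n$. By Lemma~\ref{lem:table}(b), this costs $O(n^{-1})$ in each probability. For each $\bu$, the regions for $\kappa=0$ and $\kappa=n^{-1/2}$ differ by a set of volume $O(n^{-1/2})$. The cost in the difference of the two probabilities is thus $O(n^{-3/2})$.

Third, replace the lattice sum over $\bu$ by an integral. Consider
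\[
\bu\mapsto\int_{\{T\le q\}}\Psi_n(\bd,\bu-\bm V_0^{1/2}\bd)\,\dd\bd ,
\]
multiplied by a smooth cut-off that is one for $\|\bu\|\le n^{1/4}$ and zero for $\|\bu\|\ge2n^{1/4}$. The polar form shows that its derivatives of every order are bounded in $L^1$. Its Fourier transform then decreases faster than any power, uniformly in $n$. By Poisson's summation formula, the lattice sum and the integral differ negligibly. The substitution $\bs=\bu-\bm V_0^{1/2}\bd$ gives $\cP_n(\kappa,q)$, up to a negligible contribution from $\|\bs\|\ge n^{1/4}/2$.
\end{proof}

\paragraph{Proof of Theorems~\ref{thm:second} and \ref{thm:third}.}
Expand $\cK$ in $\bm\varrho$ and use its linearity in $\varphi$. With $\partial_g$ the derivative in the $g$th component of $\bm\varrho$,
\[
\cP_n(\kappa,q)=\cK(\Psi^0_n;\bm0,\kappa,q)+n^{-1/2}\sum_{g=1}^G\partial_g\cK(\Psi^g_n;\bm0,\kappa,q)+O(n^{-1}).
\]
The same holds after one differentiation in $\kappa$ or $q$. Lemma~\ref{lem:marginal} now gives, for the functions and for these first derivatives,
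\begin{equation}\label{eq:P}
\cP_n(\kappa,q)=\begin{cases}\cK(\phi;\bm0,\kappa,q)+O(n^{-1/2})&\text{under (B1)--(B3)},\\
\cK\{\phi(1+n^{-1/2}\Pi);\bm0,\kappa,q\}+O(n^{-1})&\text{under (B1)--(B4)}.\end{cases}
\end{equation}
Integration against a smooth function of $q$ with compact support shows that
\[
\partial_\kappa^j\cK(\varphi;\bm0,0,q)=\partial_q^j\cK(B^j\varphi;\bm0,0,q).
\]
Write $\cP_n(n^{-1/2},q)-\cP_n(0,q)=\int_0^{n^{-1/2}}\partial_\kappa\cP_n\,\dd\kappa$. By the first line of \eqref{eq:P}, this equals $n^{-1/2}\cD_q(B)+O(n^{-1})$. By the second line it equals
\[
n^{-1/2}\cD_q\{B(1+n^{-1/2}\Pi)\}+\tfrac12n^{-1}\partial_q\cD_q(B^2)+O(n^{-3/2}).
\]
With Lemma~\ref{lem:prob}, this proves the expansions \eqref{eq:second} and \eqref{eq:third}. The second line at $\kappa=0$ gives \eqref{eq:HL}, because $\E\Pi(\bm Z)=0$.

It remains to evaluate $\cD_q(B)$. In the eigenbasis the coordinates $Z_j\sim N(\nu_j,\lambda_j)$ are independent, and
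\[
\E(Z_je^{-tZ_j^2})=\nu_j(1+2t\lambda_j)^{-1}\E(e^{-tZ_j^2}),\qquad t>0.
\]
The factor $(1+2t\lambda_j)^{-1}$ is the Laplace transform of $\lambda_j\chi^2_2$. So $\cD_q(B)$ and $\sum_jc_j\nu_jf_j(q)$ have the same Laplace transform in $q$. Both are continuous on $(0,\infty)$, and hence they are equal. Under the null $\bm m=\bm0$, so $a_q=0$. \qed

\paragraph{Proof of Corollary~\ref{cor:adjusted}.}
Under the null, Lemma~\ref{lem:prob} and Theorem~\ref{thm:second} show that both distribution functions equal $\cP_n(0,\cdot)+O(n^{-1})$ near $q$. By \eqref{eq:P}, $\cP_n(0,\cdot)$ is within $O(n^{-1/2})$ of the limiting distribution function, and its derivative is bounded below near $q$. It therefore crosses $1-\alpha$ at a point $q_n=q+O(n^{-1/2})$, and both critical values are $q_n+O(n^{-1})$.

Under the departure, each distribution function is within $O(n^{-1})$ of a uniformly Lipschitz function. Both critical values may thus be replaced by $q_n$ at a cost $O(n^{-1})$. Apply Theorem~\ref{thm:second} at $q_n$ and use $a_{q_n}=a_q+O(n^{-1/2})$. \qed

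\paragraph{Proof of Corollary~\ref{cor:size}.}
For $h=0$ the density $\phi$ is even and $\Pi$ is odd. The terms of order $n^{-1/2}$ in Theorem~\ref{thm:third} vanish, which proves the first claim. In polar coordinates on $\cH$,
\[
\cD_q(\varphi)=\tfrac12q^{(G-3)/2}\int_{\|\bm\vartheta\|=1}(\varphi\phi)(q^{1/2}\bm\vartheta)\,\dd\bm\vartheta .
\]
Hence $\cD_q(B^2)$ and $\cD_q(B\Pi)$ are each $q^{(G-1)/2}$ times an entire function of $q$. For $\cD_q(B^2)$ that function is positive at zero, because $\tilde{\bm b}_{\cH}\ne\bm0$. It follows that $a_q^{(2)}$ is analytic on $(0,\infty)$ and positive for small $q$. Its zeros are therefore isolated, and \eqref{eq:third} completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:sign}.}
(a) All indices $j<G$ with $c_j\ne0$ share one eigenvalue, and therefore one weight $f_j(q)>0$.

(b) We first show that every $\bm m\in\cH$ arises from a departure. For large $R$ the matrix $\bm\Omega_R=\E(v\bm X\bm X^\top;\|\bx\|\le R)$ is positive definite on $\R^p\times\cH$. Take
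\[
h=v\,1(\|\bx\|\le R)\,\bm X^\top\bm\Omega_R^{-1}(\bm0,\bm m).
\]
Then $\E(h\bx)=\bm0$ and $\E(h\bm\psi)=\bm m$. Since $h/v$ is bounded, $\pi+n^{-1/2}h$ is a probability for large $n$.

As $\tilde{\bm b}_{\cH}$ is not an eigenvector, there are $j,k<G$ with $c_jc_k\ne0$ and $\lambda_j\ne\lambda_k$. Let $\bm m$ have coordinates $\nu_j=tc_k$ and $\nu_k=-tc_j$, and all others zero. Then $a=0$ and $a_q=tc_jc_k\{f_j(q)-f_k(q)\}$, where
\[
f_j(q)=\frac1{2\lambda_j}\,\E\Bigl[\exp\Bigl(-\frac{q-\|\bm Z\|^2}{2\lambda_j}\Bigr);\|\bm Z\|^2\le q\Bigr].
\]
The law of $\bm Z$ given $\|\bm Z\|^2\le q$ is the exponential tilt, by $\bm m^\top\bm\Sigma^+\bd$, of a fixed positive density on that ball. As $t\to\infty$ it concentrates at a boundary point, so $f_j(q)/f_k(q)\to\lambda_k/\lambda_j\ne1$. The difference $f_j(q)-f_k(q)$ is analytic in $t$. Hence $a_q\ne0$ for all $t>0$ outside a discrete set.

The weights are even in $\bm m$, so after a change of sign if necessary, $a_q>0$. Subtracting a small positive multiple of $\tilde{\bm b}_{\cH}$ from $\bm m$ gives $a<0<a_q$, and Theorem~\ref{thm:second} applies. The limiting power is continuous in $\bm m$. It equals the limiting size at $t=0$ and tends to one as $t\to\infty$, which proves the last assertion.

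(c) Let $\mathcal U_r$ be the uniform distribution on $\bigcup_{g=1}^G(g-r,g+r)$. Take $p=2$, and let $\eta=z$ have the law $(1-\epsilon)\mathcal U_\epsilon+\epsilon\,\mathcal U_{1/2}$, with $0<\epsilon<1/2$. Conditions (B1)--(B3) hold, with $t_g=g+1/2$.

As $\epsilon\to0$, $\pi_g^0\to\operatorname{expit}(g)$, and $\bm\Sigma$ tends to the projection on the orthogonal complement of $\bm V_0^{1/2}\bm1_G$ and $\bm V_0^{1/2}(1,\dots,G)^\top$. In the limit $\tilde{\bm b}=-2G\,\bm V_0^{1/2}(\sinh1,\dots,\sinh G)^\top$. There $\bm\Sigma\tilde{\bm b}_{\cH}\ne\bm0$, because $\sinh g$ is strictly convex for $g>0$ and $G\ge3$. Also $\bm\Sigma\tilde{\bm b}_{\cH}\ne\tilde{\bm b}_{\cH}$, because $g$ and $\sinh g$ have positive covariance under any positive weights. A projection has only the eigenvalues zero and one, so $\tilde{\bm b}_{\cH}$ and $\bm\Sigma\tilde{\bm b}_{\cH}$ are linearly independent in the limit. By continuity they are independent for all small $\epsilon$. \qed

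\begin{thebibliography}{99}
\bibitem{AFR} Almudevar A, Field C, Robinson J (2000) The density of multivariate M-estimates. Ann Stat 28:275--297
\bibitem{BS} Babu GJ, Singh K (1989) On Edgeworth expansions in the mixture cases. Ann Stat 17:443--447
\bibitem{BJ} Barber RF, Janson L (2022) Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. Ann Stat 50:2514--2544
\bibitem{BR} Bhattacharya RN, Ranga Rao R (1976) Normal approximation and asymptotic expansions. Wiley, New York
\bibitem{Bj} Bjerve S (1977) Error bounds for linear combinations of order statistics. Ann Stat 5:357--369
\bibitem{DKMO} Drost FC, Kallenberg WCM, Moore DS, Oosterhoff J (1989) Power approximations to multinomial tests of fit. J Am Stat Assoc 84:130--141
\bibitem{E} Ebrahim EK (2026) Shrinkage invalidates the Hosmer--Lemeshow test: goodness of fit for penalized logistic regression, with an application to glaucoma diagnosis. arXiv:2609.06413
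\bibitem{EHE} Ebrahim EK, Hussein OAE, El-Kotory A (2026) A grouped calibration test for logistic regression that tolerates a few corrupted records. arXiv:2608.20511
\bibitem{EKE} Ebrahim EK, Khattab IG, El-Kotory A (2026) A modified Hosmer--Lemeshow goodness-of-fit test for asymmetric links: second-order power and robustness. arXiv:2607.15454
\bibitem{F} Farrington CP (1996) On assessing goodness of fit of generalized linear models to sparse data. J R Stat Soc B 58:349--360
\bibitem{HL} Hosmer DW, Lemeshow S (1980) Goodness of fit tests for the multiple logistic regression model. Commun Stat Theory Methods 9:1043--1069
\bibitem{Mc} McCullagh P (1985) On the asymptotic distribution of Pearson's statistic in linear exponential-family models. Int Stat Rev 53:61--67
\bibitem{MS} Moore DS, Spruill MC (1975) Unified large-sample theory of general chi-squared statistics for tests of fit. Ann Stat 3:599--616
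\bibitem{P} Pollard D (1979) General chi-square goodness-of-fit tests with data-dependent cells. Z Wahrsch Verw Gebiete 50:317--331
\bibitem{Sk} Skovgaard IM (1990) On the density of minimum contrast estimators. Ann Stat 18:779--789
\bibitem{SLL} Surjanovic N, Lockhart RA, Loughin TM (2024) A generalized Hosmer--Lemeshow goodness-of-fit test for a family of generalized linear models. TEST 33:589--608
\bibitem{TST} Taneichi N, Sekiya Y, Toyama J (2011) Improved transformed deviance statistic for testing a logistic regression model. J Multivar Anal 102:1263--1279
\bibitem{VC} Vapnik VN, Chervonenkis AY (1971) On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab Appl 16:264--280
\bibitem{Y} Yarnold JK (1972) Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. Ann Math Stat 43:1566--1580
\end{thebibliography}

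\end{document}
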